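# Stochastic Three Points with Importance Sampling: Optimality and Parallel Speedup When No Coordinate Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of queries are needed to reach $\|\nabla f\|_1\le\epsilon$ for a non-convex function on $\mathbb R^n$ with coordinate-wise smoothness constants $L_1,\dots,L_n$ and initial gap $\Delta$. Bibi et al. showed that $O(\Delta S^2/\epsilon^2)$ iterations of the stochastic three points method with importance sampling suffice, where $S=\sum_i\sqrt{L_i}$. We allow $Q\ge2$ queries per round and put $q=\lceil\max\{100,\log Q\}\rceil$. If $\sqrt{L_i}\le S/q$ for all $i$, we prove that the minimax number of rounds is
$$\Theta\Big(1+\frac{\Delta S^2}{\epsilon^2\log Q}\Big)$$
for every $\epsilon$, with absolute constants. The lower bound holds for all randomized algorithms, even if each query returns derivatives of every order. The upper bound comes from running the method of Bibi et al. speculatively and uses only comparisons.

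For more skewed constants we sample stiff coordinates in proportion to $L_i$ and the others in proportion to $\sqrt{L_i}$. If $n\ge 2q$ and the leading constants decay at most polynomially, this is optimal up to a factor depending on the decay exponent. If the 100 largest constants are equal, it is optimal up to a constant factor and the replacement of $Q$ by $Q^{O(\log\log Q)}$.

## 1 Introduction

This paper concerns the problem
$$\text{find } x\in\mathbb R^n \text{ such that } \|\nabla f(x)\|_1\le\epsilon, \tag{1}$$
where $f$ may be non-convex. We work under the smoothness condition of Bibi et al. [1], with the origin as the starting point.

**Assumption 1.** The function $f$ is differentiable and attains its minimum. For known constants $\Delta,L_1,\dots,L_n>0$, we have $f(0)-\min f\le\Delta$ and
$$f(x+te_i)\le f(x)+t\nabla_if(x)+\tfrac{L_i}{2}t^2\qquad\text{for all }x,\ t,\ i.$$

**Three points.** The stochastic three points method (STP) [2] draws a direction, tries one step forward and one step back, and keeps the best of the three points. Its importance sampling version STP$_{\rm IS}$ [1] draws the direction $e_i$ with probability $p_i$. It solves (1) in $O(\Delta S^2/\epsilon^2)$ iterations with $p_i\propto\sqrt{L_i}$, and in $O(\Delta n\sum_iL_i/\epsilon^2)$ iterations with $p_i\propto L_i$. Each iteration uses only the outcome of a three-way comparison. It is therefore natural to ask how much could be gained from derivatives, or from many simultaneous evaluations.

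**Lower bounds.** Under Euclidean smoothness, gradient descent is optimal when the dimension grows polynomially in $1/\epsilon$ [3], also against polynomially many parallel queries [4]. For sequential first-order algorithms the required dimension has since been reduced to $O(\log(1/\epsilon))$ [5], to seven [6], and, up to logarithmic factors, to six [7]. Tight bounds for function values in high dimension appear in [8, 9]. In particular, [9] shows that STP is optimal under a budget on the Hessian trace. These last two works measure the gradient in the Euclidean norm and exploit the fact that a function value is a single number.

**Parallel search.** Evaluating in advance the points that later iterations might need is an old idea in direct search [10] and in evolution strategies [11]. Logarithmic limits on parallel speedup are known for restricted classes of algorithms, such as comparison-based or unary unbiased ones [11, 12]. Our lower bound has no such restriction.

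**Notation:** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We order the coordinates so that $L_1\ge\dots\ge L_n$, and write
$$S=\sum_i\sqrt{L_i},\qquad q=\lceil\max\{100,\log Q\}\rceil .$$

> **Algorithm 1: Speculative STP$_{\rm IS}$**
>
> **Initialization.** Take a batch size $Q\ge3$, probabilities $p_i>0$ and a number $\eta>0$. Set $\alpha_i=\eta/p_i$ and $x=0$.
>
> **In each round:**
> 1. Set $b_1=\dots=b_n=0$.
> 2. While $3\prod_i(2b_i+1)\le Q$, draw an index $i\sim p$, record it, and increase $b_i$ by one.
> 3. Query the grid $\{x+\sum_it_i\alpha_ie_i:\ t_i\in\mathbb Z,\ |t_i|\le b_i\}$.
> 4. For each recorded index $i$ in turn, replace $x$ by the best of $x$, $x+\alpha_ie_i$ and $x-\alpha_ie_i$.

## 2 Paper Overview and Contributions

### 2.1 Oracle model

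A *$Q$-parallel algorithm* chooses at most $Q$ points per round, as a measurable function of a random seed and of earlier answers. It then outputs an arbitrary point, which we count as one more round. It must solve (1) with probability at least $2/3$ on every admissible function. We compare two extreme models.

- $R_{\rm cmp}(Q)$ is the least number of rounds when the oracle only ranks the values of $f$ within the current batch. Every function satisfying Assumption 1 is admissible.
- $R_{\rm all}(Q)$ is the least number of rounds when the oracle returns the value and all derivatives at every query. Admissible functions must also be $C^\infty$ and satisfy $|\partial_i^2f|\le L_i$.

Clearly $1\le R_{\rm all}(Q)\le R_{\rm cmp}(Q)$. The usual zeroth-order and first-order models lie in between.

### 2.2 Complexity bounds

Our main finding is that the two extremes agree up to an absolute constant when $\sqrt{L_1}\le S/q$. Table 1 collects the results.

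| Assumptions | Lower bound on $R_{\rm all}$ | Upper bound on $R_{\rm cmp}$ | Reference |
|---|---|---|---|
| $Q=3$ | – | $S^2$ | [1] |
| $\sqrt{L_1}\le S/q$ | $S^2/\log Q$ | $S^2/\log Q$ | Theorem 3 |
| At most polynomial decay, $n\ge2q$ | $\frac1q\big(\sum_{i\ge q}\sqrt{L_i}\big)^2$ | $\frac1q\big(\sum_{i\ge q}\sqrt{L_i}\big)^2$ | Theorem 4 |
| $L_i\equiv L$, $n\ge100$, $Q\ge e^n$ | $nL\,Q^{-70/n}$ | $nL\,Q^{-1/(3n)}$ | Section 5 |

*Table 1. An entry $X$ stands for $1+X\Delta/\epsilon^2$ up to a constant. In the third row the constant of the upper bound depends on the decay exponent.*

### 2.3 Techniques

Coordinate steps commute, so the possible futures of STP$_{\rm IS}$ fit in a grid. We choose the probabilities to balance the size of this grid against the progress made inside it.

For the lower bound we embed a hard Euclidean instance using Kashin's theorem [13]. Euclidean sections were used earlier to transfer convex lower bounds [14]. Our embedding of an $m$-dimensional instance loses a factor $m$. We therefore need an instance of dimension $O(\log Q)$, independent of $\epsilon$, that withstands $Q$ queries per round.

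The architecture of that instance is due to Zhou, Liu and Suzuki [6] and Ou, Paudice and Wang [7]: a descending channel passes through nested rooms with hidden exits. The device that we use to handle adaptivity appears as "candidate queries" in [6]. Their theorems concern single first-order queries. We need batches, all derivatives, and constants uniform in the dimension, so we give a complete construction.

For bounded $Q$ and a first-order oracle, the lower bound of Theorem 3 can also be deduced from [6] by grouping coordinates. To our knowledge, the tight dependence on $Q$ and on $L_1,\dots,L_n$ is new.

## 3 Upper Bound

Both of our bounds are expressed through a threshold $\mu>0$. Define
$$z_i=\sqrt{L_i/\mu},\qquad D(\mu)=\sum_i\min\{1,z_i\},\qquad \Phi(\mu)=\sum_i\log(1+z_i).$$
Here $D(\mu)$ is an effective dimension, and $\Phi(\mu)$ controls the logarithm of the grid size. The proofs of the theorems are in the appendix.

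**Theorem 1.** *Suppose $6\Phi(\mu)\le\log(Q/3)$. Then Algorithm 1 with*
$$p_i\propto\max\{\sqrt{\mu L_i},\,L_i\}, \tag{2}$$
*a suitable $\eta$ and a randomly chosen iterate as output gives*
$$R_{\rm cmp}(Q)\le 13+864\,\frac{\Delta\,\mu D(\mu)}{\epsilon^2}.$$

**Importance sampling.** Rule (2) joins the two samplings of [1]. It is $p_i\propto\sqrt{L_i}$ for $\mu\ge L_1$ and $p_i\propto L_i$ for $\mu\le L_n$. A larger batch permits a smaller $\mu$. A coordinate that is visited many times in a round costs only a logarithm in $\Phi$, so stiff coordinates can then be sampled more heavily.

## 4 Lower Bound

The same quantity $\mu D(\mu)$ limits every algorithm.

**Theorem 2.** *Let $Q\ge1$, and let $\mu>0$ satisfy $D(\mu)\ge100$. Then*
$$R_{\rm all}(Q)\ge c\,\frac{\Delta\,\mu D(\mu)}{\epsilon^2}\,Q^{-70/D(\mu)}.$$
*This remains true if admissible functions must also satisfy $\|\nabla^2f\|\le2\sqrt{\mu L_1}$.*

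The last factor is at least a constant whenever $\log Q\le D(\mu)$. The proof shows that, with probability $9/10$, none of the points queried within this many rounds solves (1). The bound therefore also applies to the criterion $\min_k\mathbb E\|\nabla f(x_k)\|_1\le\epsilon$ used in [1].

## 5 Balanced Case

**Theorem 3.** *Let $Q\ge2$ and suppose $\sqrt{L_1}\le S/q$. Then, for all $\Delta,\epsilon>0$,*
$$R_{\rm all}(Q)\asymp R_{\rm cmp}(Q)\asymp1+\frac{\Delta S^2}{\epsilon^2\log Q}.$$
*The upper bound is attained with $p_i\propto\sqrt{L_i}$.*

Take $Q=2$, and suppose no coordinate has sampling probability $\sqrt{L_i}/S$ above $1/100$. Then no sequential method improves the non-convex bound of [1] by more than an absolute constant, whatever derivatives it sees. Some condition of this kind is needed: for $n=1$, $O(\log(1/\epsilon))$ first-order queries suffice [15].

**Very large batches.** Let $L_i\equiv L$ and $n\ge100$. Theorem 3 covers all $Q\le e^n$. For $Q\ge e^n$, use $\mu=L$ in Theorem 2. In Theorem 1 use $\mu=L/z^2$, where $z=(Q/3)^{1/(6n)}-1\ge cQ^{1/(6n)}$. This gives the last row of Table 1.

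**Global smoothness.** Let $L_i\equiv L$, $Q\ge 2$ and $n\ge q$. Suppose we are also promised that $\|\nabla^2f\|\le M$, where $M\ge2L$. Then
$$R_{\rm all}(Q)\asymp1+\frac{\Delta}{\epsilon^2}\min\Big\{\frac{n^2L}{\log Q},\ nM\Big\}.$$
Gradient descent attains the second term, because $\|\nabla f\|_1\le\sqrt n\|\nabla f\|$. For the lower bound, apply Theorem 2 with $\sqrt\mu=n\sqrt L/\max\{q,2nL/M\}$. Thus the better of gradient descent and speculative STP$_{\rm IS}$ is optimal in this setting.

## 6 Skewed Case

We now allow the leading coordinates to carry most of $S$.

**Theorem 4.** *Let $Q\ge2$, $n\ge2q$ and $a\ge0$. Suppose $L_i\le(2q/i)^aL_{2q}$ for all $i\le q$. Then, up to factors depending only on $a$, both $R_{\rm all}(Q)$ and $R_{\rm cmp}(Q)$ equal*
$$1+\frac{\Delta}{\epsilon^2q}\Big(\sum_{i\ge q}\sqrt{L_i}\Big)^2 .$$

For example, let $L_i=i^{-a}$ and $n\ge2q$. The coefficient of $\Delta/\epsilon^2$ has order $n^{2-a}/\log Q$ for $a<2$, and order $(\log Q)^{1-a}$ for $a>2$. So the optimal speedup can be any power of $\log Q$ with exponent at least one.

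Without a decay condition we lose a little in the batch size.

**Theorem 5.** *Let $n\ge100$, $L_1=\dots=L_{100}$ and $Q\ge16$. For an absolute constant $C$ and every $Q'\ge Q^{C\log\log Q}$,*
$$R_{\rm cmp}(Q')\le C\,R_{\rm all}(Q).$$

The upper bounds in both theorems use Algorithm 1 with the sampling (2).

## 7 Conclusion

When $\sqrt{L_1}\le S/q$, the non-convex guarantee of STP$_{\rm IS}$ cannot be improved in order by using derivatives. With $Q$ simultaneous queries it improves by a factor of order $\log Q$, until a constant number of rounds remains, and speculative execution of the method achieves this. We have not optimized the constants, and those of the lower bound are very small. Two questions remain open: whether the factor $\log\log Q$ in Theorem 5 is needed, and what the complexity is when fewer than 100 coordinates dominate arbitrarily.

# Appendix

## A Preliminaries

The only substantial external result that we use is the following.

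**Kashin's theorem [13].** *There is an absolute $\kappa>0$ such that, for every $m$, the space $\mathbb R^{2m}$ has an $m$-dimensional subspace on which $\|v\|_1\ge\kappa\sqrt m\,\|v\|$.*

**Cutoffs.** Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/10]$ and satisfies $\theta(t)+\theta(1-t)=1$ and $0\le\theta'\le2$. Since $\theta\ge0$ and $\theta''$ is bounded, we have $\theta'^2\le C\theta$. Put
$$\omega(t)=\int_0^t\theta,\qquad \beta(u)=u-\omega(u-\tfrac12),\qquad \psi(u)=\beta(u)-u\beta'(u).$$
The function $\beta$ is concave, with $\beta(u)=u$ for $u\le\frac12$ and $\beta(u)=1$ for $u\ge\frac32$. Correspondingly, $\psi=0$ and $\psi=1$ on these two ranges. From $\psi'=-u\beta''$ we obtain, for $0\le v\le u$,
$$0\le\psi(u)-\psi(v)\le\tfrac32\big(\beta'(v)-\beta'(u)\big),\qquad \psi(u)\ge1-\tfrac32\beta'(u). \tag{3}$$

For $H\ge h\ge5$ define
$$\Gamma(h,r)=h\,\beta(r^2/h),\qquad \Lambda(H,h,r)=\Gamma(H,r_+)-\Gamma(h,r_+).$$
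The function $\Gamma$ is a smooth version of $\min\{h,r^2\}$, with
$$\partial_h\Gamma=\psi(r^2/h),\qquad \partial_r\Gamma=2r\beta'(r^2/h).$$
The function $\Lambda$ is smooth and nonnegative. It vanishes for $r\le\sqrt{h/2}$, in particular for $r\le1$, and it equals $H-h$ for $r\ge\sqrt{3H/2}$.

For a vector $z$ of any dimension, direct differentiation of $\Gamma(h,\|z\|)$ gives
$$\|\nabla_z\Gamma\|\le\min\{2\|z\|,C\sqrt h\},\quad \|\nabla_z^2\Gamma\|\le C,\quad |\partial_h\Gamma|\le1,\quad \|\partial_h\nabla_z\Gamma\|\le\frac C{\sqrt h},\quad |\partial_h^2\Gamma|\le\frac Ch. \tag{4}$$

## B Upper Bound

**Proof of Theorem 1.** One draw multiplies $\prod_i(2b_i+1)$ by at most 3, so the grid has at most $Q$ points. It contains every point compared in step 4. We may view the indices as one i.i.d. sequence, cut into rounds at stopping times. The iterates $x_0,x_1,\dots$ are then exactly those of sequential STP$_{\rm IS}$, and the numbers of steps in different rounds are i.i.d.

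*Number of steps.* As in Lemma 1 of [1], Assumption 1 shows that a step along $e_i$ satisfies
$$f(x_{t+1})\le f(x_t)-\alpha_i|\nabla_if(x_t)|+\tfrac12L_i\alpha_i^2 .$$
Let $V=\sum_iL_i/p_i$. Taking expectations and summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_1\le\frac{\Delta}{\eta T}+\frac{\eta V}2 .$$
For $\eta=\epsilon/(6V)$ and $T=\lceil72\Delta V/\epsilon^2\rceil$, the right side is at most $\epsilon/6$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$. By Markov's inequality, $x_\tau$ solves (1) with probability at least $5/6$.

*Steps per round.* Put $k_i=\max\{z_i,z_i^2\}$, $k=\sum_ik_i$ and $B=\lceil k\rceil$. Then $p_i=k_i/k$ and $V=k\mu D(\mu)$.

Let $b_i$ count the occurrences of $i$ among the $B-1$ indices that follow the start of a round. Then $\mathbb Eb_i\le k_i$. Jensen's inequality and the bound $1+2k_i\le(1+z_i)^3$ yield
$$\mathbb E\sum_i\log(2b_i+1)\le3\Phi(\mu)\le\tfrac12\log(Q/3).$$
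So with probability at least $1/2$ we have $3\prod_i(2b_i+1)\le Q$, and then the round makes at least $B$ steps.

The expected number of rounds needed for $T$ steps is therefore at most $2\lceil T/B\rceil$. Run $12\lceil T/B\rceil$ rounds, and output $x_\tau$ if it has been computed and $0$ otherwise. The failure probability is at most $1/6+1/6$. Finally,
$$\lceil T/B\rceil\le1+72\Delta\mu D(\mu)/\epsilon^2,$$
and the output adds one round. ∎

## C The Hard Family

**Proposition 1.** *There are absolute constants $C_0,\lambda_0$ with the following property. Let $d\ge22$, $Q\ge1$ and $N\ge2$ be integers, and put $\lambda=\lambda_0Q^{16/d}$. There is a random $C^\infty$ function $F$ on $\mathbb R^{d+1}$ such that:*

*(a) Every realization attains its minimum and satisfies $\|\nabla^2F\|\le C_0$ and $F(0)-\min F\le12\lambda N$.*

*(b) For every $Q$-parallel algorithm that sees all derivatives, with probability at least $9/10$, every query in the first $N/2$ rounds has $\|\nabla F\|\ge1/8$.*

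We write points as $(s,y)\in\mathbb R\times\mathbb R^d$ and call $s$ the time. The function has a channel that descends with $s$, cut into a floor that rises with $s$. A channel of depth $H$ needs width about $\sqrt H$, so it becomes easier to find as it deepens. A room lowers the floor around the channel and so lets it become narrow again.

### C.1 Scales and schedule

Put $\ell_j=\lambda^{(5/4)^j}$ for $j\ge-1$, and $P_{-1}=1$. For $j\ge0$ put
$$r_j=\ell_j^{2/3},\qquad \nu_j=\lceil4\ell_{j+1}/\ell_j\rceil,\qquad P_j=\nu_0\cdots\nu_j .$$
Then $4^j\ell_j\le\lambda P_{j-1}\le5^j\ell_j$. We also have
$$r_j^2/\ell_{j+1}=\ell_j^{1/12},\qquad r_j/\ell_{j-1}=\ell_j^{-2/15},\qquad \ell_{j-1}/\ell_j=\ell_j^{-1/5},\qquad \ell_j\ge\lambda^{1+j/4}.$$
Hence we can fix $\lambda_0\ge40$ so that, for all $\lambda\ge\lambda_0$ and $j\ge0$,
$$20\cdot5^{j+1}\ell_{j+1}\le r_j^2,\qquad \max\Big\{\frac{2r_j}{\ell_{j-1}},\ \frac{3\ell_{j-1}}{\ell_j}\Big\}\le\ell_j^{-1/8}. \tag{5}$$
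In particular, $r_j\le\ell_{j-1}\le\ell_j/3$.

We divide time deterministically, as follows.

- A *$j$-route with $\nu\le\nu_j$ rooms* consists of $\nu+1$ *moves*, each of duration $\ell_j$, with a $j$-room between consecutive moves.
- A $0$-room is empty and takes no time.
- For $j\ge1$, a *$j$-room* consists of an *opening* of duration $\ell_j$, an inner $(j-1)$-route with $\nu_{j-1}$ rooms, and a *closing* of duration $\ell_j$.

By induction, a $j$-route with $\nu\ge1$ rooms contains at least $\nu P_{j-1}$ moves, counting nested ones. It lasts at most $c_j\lambda\nu P_{j-1}$, where $c_0=2$ and $c_j=c_{j-1}+4^{1-j}$. Indeed, its own moves, openings and closings take at most $4\nu\ell_j\le4^{1-j}\lambda\nu P_{j-1}$. Since $c_j\le4$,
$$\text{duration}\le4\lambda\nu P_{j-1}\le4\cdot5^{j+1}\ell_{j+1}. \tag{6}$$
Each move lasts at least one unit, so by (5) a $j$-route contains at most $r_j^2$ moves.

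Choose $J\ge0$ with $P_{J-1}<N\le P_J$. The *top route* is a $J$-route with $\lceil N/P_{J-1}\rceil$ rooms that starts at time $s_0=3\ell_J\le3\lambda N$. By (6), it ends at a time $s_1\le11\lambda N$. Number all its moves, including nested ones, chronologically as $1,\dots,K$. Then $K\ge N$.

### C.2 The function

Draw independent vectors $\xi_1,\dots,\xi_K\in\mathbb R^d$. If move $i$ has duration $\ell_j$, then $\xi_i$ is uniform in the ball of radius $\ell_j$ about $0$.

Every route has a base point $o$ and a height $H(s)\ge5$, which is affine in $s$ with slope 2. If move $i$ is one of the route's own moves, its destination is $a_i=o+\xi_i$. Put $a_0=0$. The top route has base point $0$ and height
$$H_*(s)=5+2\omega(s+1).$$
Consider a room that begins at time $t$, just after move $i$. Its inner route has base point $a_i$ and height $h(s)=5+2(s-t)\le H(s)$. We write $i'$ for the last move of this inner route.

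We define a function $E(s,y)\ge0$ recursively on a $j$-route. Put $w_j=2\ell_{j-1}$. In a move, opening or closing that starts at time $t'$, write $\vartheta=\theta((s-t')/\ell_j)$. Then set
$$
\begin{array}{ll}
\text{move }i: & E=\Gamma(H,\|y-c\|),\qquad c=(1-\vartheta)a_{i-1}+\vartheta a_i;\\[3pt]
\text{opening:} & E=\Gamma(h,\|y-a_i\|)+\Lambda(H,h,\|y-a_i\|-\vartheta w_j);\\[3pt]
\text{inner route:} & E=E_{\rm in}+\Lambda(H,h,\|y-a_i\|-w_j);\\[3pt]
\text{closing:} & E=\Gamma(\tilde h,\|y-a_{i'}\|)+\Lambda(H,\tilde h,\|y-a_i\|-w_j),\qquad \tilde h=h+\vartheta(H-h).
\end{array}
$$
Here $E_{\rm in}$ is the function of the inner route. Outside $[s_0,s_1]$, with $\hat H=H_*-2\omega(s-s_1)$, put
$$E=\Gamma(H_*,\|y\|)\quad(s\le s_0),\qquad E=2\omega(s-s_1)+\Gamma(\hat H,\|y-a_K\|)\quad(s\ge s_1).$$
Finally, with $\langle y\rangle=\sqrt{1+\|y\|^2}$, define
$$F(s,y)=-s+E(s,y)+\omega(\langle y\rangle-s).$$
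Since $\theta$ is constant near $0$ and near $1$, consecutive formulas agree near each junction. Thus $F$ is $C^\infty$.

By (5) and (6), the heights $H,h,\tilde h$ on a $j$-route, and $\hat H$ when $j=J$, are at most
$$9+6\ell_{j+1}+8\cdot5^{j+1}\ell_{j+1}\le r_j^2/2 . \tag{7}$$
For each of these heights, $\Gamma(\cdot,r)$ therefore equals the height when $r\ge r_j$.

### C.3 Zones

A *zone* is a closed subset of $\mathbb R^{d+1}$, given by a time interval and a ball in $y$ at each time. Each zone has an *index* and a *term*. The zones of a $j$-route are the following.

- **Move $i$.** During the move, the ball $B(c,r_j)$. The index is $i$ and the term is $H-E$.
- **Room after move $i$** (for $j\ge1$). During the whole room, the ball $B(a_i,3\ell_{j-1})$. The index is $i$. The term is $H-E$ in the opening, $H-h-\Lambda$ in the inner route, and $H-\tilde h-\Lambda$ in the closing.
- **Door of that room.** During the closing, the ball $B(a_{i'},r_j)$. The index is $i'$ and the term is $\tilde h-\Gamma(\tilde h,\|y-a_{i'}\|)$.

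The top route also has a **final zone** $Z=\{s\ge s_1,\ \|y-a_K\|\le r_J\}$. Its index is $K$ and its term is $\hat H-\Gamma(\hat H,\|y-a_K\|)$.

By (7), each term vanishes outside its ball. A zone of index $i$ and its term are determined by $\xi_1,\dots,\xi_i$. For $s\ge s_0$, away from junction times, the recursion gives
$$H_*-E=\text{the sum of the terms of all zones}. \tag{8}$$
The same identity holds for $H-E$ on any route, with the zones of that route and of the routes nested in it.

**Lemma 1.** *All zones of a $j$-route, including nested ones, lie within distance $2\ell_j$ of its base point in the variable $y$. The door and the inner zones of a $j$-room lie within distance $w_j$ of the room's centre.*

**Proof.** We use induction on $j$. The inner zones of a room satisfy the claim by the induction hypothesis. The door lies within $\ell_{j-1}+r_j\le w_j$ of the centre. A room zone lies within $\ell_j+3\ell_{j-1}\le2\ell_j$ of the base point. Both endpoints of a move lie within $\ell_j+\ell_{j-1}$ of the base point, so its zone lies within $\ell_j+\ell_{j-1}+r_j\le2\ell_j$. The final zone lies within $\ell_J+r_J$. ∎

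### C.4 Smoothness and gradients

Near every point with $s\in[s_0,s_1]$ that is not at a junction time, $E$ has one of the two forms
$$\text{(I)}\ \ \Gamma(h,\|y-c\|),\qquad\qquad \text{(II)}\ \ \Gamma(h,\|y-a\|)+\Lambda(H,h,\|y-a\|-w).$$
Here $a$ is fixed, and $h,H,c,w$ are functions of $s$ that satisfy, for some $j$,
$$5\le h\le H\le\ell_j^2,\quad H'=2,\quad 2\le h'\le C\sqrt h,\quad |h''|\le C,\quad w\ge0,\quad \|c'\|,|w'|\le6,\quad \|c''\|,|w''|\le\frac C{\ell_j}. \tag{9}$$

To see this, note first that moves have form (I) and openings have form (II). In an inner route or a closing there are two overlapping cases.

- If $\|y-a_i\|<w_j+1$, then $\Lambda$ vanishes nearby. In a closing we obtain form (I). In an inner route we apply induction to $E_{\rm in}$.
- If $\|y-a_i\|>w_j$, then by Lemma 1 and (8) the first summand equals $h$ (or $\tilde h$) nearby. This value is also $\Gamma(h,\|y-a_i\|)$ (or the same with $\tilde h$), so we obtain form (II).

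The bounds on $c$ and $w$ follow from $\|a_i-a_{i-1}\|\le3\ell_j$ and $w_j\le\ell_j$. In a closing, $H-h$ is a constant that is at most $\ell_j^2$. Hence $|\tilde h''|\le C$, and $\theta'^2\le C\theta$ gives
$$2\le\tilde h'\le2+C\sqrt{\vartheta(H-h)}\le C\sqrt{\tilde h}.$$
This proves (9). The estimates below extend to junction times by continuity.

**Lemma 2.** *Part (a) of Proposition 1 holds.*

**Proof.** By (4), (9) and the chain rule, the Hessian of $\Gamma(h,\|y-c\|)$ is bounded by an absolute constant. For instance, its second time derivative is at most
$$C\Big(\frac{h'^2}h+|h''|+\frac{h'\|c'\|}{\sqrt h}+\|c'\|^2+\sqrt h\,\|c''\|\Big)\le C$$
in absolute value.

In form (II), put $r=\|y-a\|$. The function $\Lambda$ vanishes for $r<w+1$. For $r>w$ it equals $\Gamma(H,r-w)-\Gamma(h,r-w)$, and the same computation applies to both terms. The only additional contribution comes from $\|\nabla_y^2r\|\le1/r$, which is multiplied by at most $2(r-w)$.

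Outside $[s_0,s_1]$, the heights are at least 5 and have bounded first and second derivatives, so (4) applies again. The terms involving $\omega$ have bounded Hessians. Thus $\|\nabla^2F\|\le C_0$ with $C_0$ absolute.

Since $\omega(t)\ge(t-1)_+$, we have
$$F\ge-s+2(s-s_1-1)_++(\langle y\rangle-s-1)_+ .$$
The right side is coercive and is at least $-s_1-1$. Also $F(0)=\omega(1)\le1$. So the minimum is attained, and the gap is at most $s_1+2\le12\lambda N$. ∎

**Lemma 3.** *Outside $Z$ we have $\|\nabla F\|\ge1/8$.*

**Proof.** Write $g=\|\nabla_yF\|$. We prove that $|\partial_sF|+7g\ge1$, which implies $\|\nabla F\|\ge1/\sqrt{50}$. We use repeatedly that $r^2>h/2\ge5/2$ implies $2r\ge3$.

*Case 1: $s_0\le s\le s_1$ and $\|y\|\le2\ell_J$.* Here $F=-s+E$ nearby.

In form (I), put $r=\|y-c\|$ and $u=r^2/h$. Then
$$g=2r\beta'(u),\qquad \partial_sF=-1+h'\psi(u)-(\nabla_yF)^\top c' .$$
If $u\le1/2$, then $|\partial_sF|\ge1-6g$. Otherwise $g\ge3\beta'(u)$, and (3) gives
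$$\partial_sF\ge1-3\beta'(u)-6g\ge1-7g .$$

In form (II), put $r=\|y-a\|$ and $\varrho=(r-w)_+$. Let
$$u=r^2/h\ \ge\ u_1=\varrho^2/h\ \ge\ u_2=\varrho^2/H,\qquad \delta=\beta'(u_2)-\beta'(u_1)\ge0 .$$
Then
$$g=2r\beta'(u)+2\varrho\delta,\qquad \partial_sF=-1+h'\big(\psi(u)-\psi(u_1)\big)+2\psi(u_2)-2\varrho\delta w' .$$
If $u\le1/2$, then $\partial_sF=-1$. Otherwise $g\ge3\beta'(u)+3\delta$, because $\delta>0$ forces $u_1>1/2$. Using $h'\ge2$ and (3), we get
$$\partial_sF\ge-1+2\psi(u)-2\big(\psi(u_1)-\psi(u_2)\big)-6g\ge1-3\beta'(u)-3\delta-6g\ge1-7g .$$

*Case 2: any other point outside $Z$ with $s\ge s_0$.* By Lemma 1 and (8), $E=H_*$ nearby. So $\partial_sF=1-\omega'$ and $g=\omega'\|y\|/\langle y\rangle$. If $\omega'>0$, then $\|y\|\ge1$ and $g\ge\omega'/2$. Hence $\partial_sF\ge1-2g$.

*Case 3: $s\le s_0$.* With $u=\|y\|^2/H_*$ we have
$$\partial_sF=-1+H_*'\psi(u)-\omega' .$$
This is at most $-1$ if $u\le1/2$. Otherwise $g\ge3\beta'(u)+\omega'/2$. For $s\le0$ we then have $\omega'=1$, so $g\ge1/2$. For $s\ge0$ we have $H_*'=2$, so $\partial_sF\ge1-3\beta'(u)-\omega'\ge1-2g$. ∎

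### C.5 What queries reveal

Let $I(x)$ be the largest index of a zone containing $x$, with $I(x)=0$ if there is none.

**Lemma 4.** *For every fixed $x$ and every $0\le k<K$,*
$$\mathbb E\big[(I(x)-k-1)_+\ \big|\ \xi_1,\dots,\xi_k\big]\le2\lambda^{-d/16}.$$

**Proof.** Call the moves, the openings, the closings and the interval $[s_1,\infty)$ *phases*. The time of $x$ lies in at most two phases. We bound the contribution of each by $\lambda^{-d/16}$.

The zones present throughout a phase form a deterministic chain. It lists the rooms in progress from the outside in, followed by a move zone, a door or $Z$, if there is one. By Lemma 1, the balls along the chain are nested.

Let $Y$ be the first zone in the chain with index at least $k+2$. If there is none, the contribution is zero. Suppose $Y$ is a zone of a $j$-route. The room enclosing this route, if any, has index at most $k+1$, so the first move of the route has number at most $k+2$. All indices from $Y$ onward are therefore at most $k+1+r_j^2$. By nesting, the chain contributes at most $r_j^2\,\mathbf 1[x\in Y]$.

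Every $a_i$ is the sum of $\xi_i$ and some earlier offsets. In each case below we condition on all offsets but one, whose number exceeds $k$, and compare volumes.

- If $Y$ is a room of index $i$, use $\xi_i$. The probability that $x\in Y$ is at most $(3\ell_{j-1}/\ell_j)^d$.
- If $Y$ is a door or $Z$, use the offset with the same index. The probability is at most $(r_j/\ell_{j-1})^d$.
- If $Y$ is move $i$, then one of $\xi_{i-1},\xi_i$ has coefficient at least $1/2$ in $c=(1-\vartheta)a_{i-1}+\vartheta a_i$. Both are uniform in balls of radius at least $\ell_{j-1}$, and $i-1>k$. The probability is at most $(2r_j/\ell_{j-1})^d$.

By (5), each of these probabilities is at most $\ell_j^{-d/8}$. Since $d\ge22$, the expected contribution is at most $\ell_j^{4/3-d/8}\le\lambda^{-d/16}$. ∎

**Proof of Proposition 1(b).** There are finitely many zones, and they are closed. By (8), the function $F$ near $x$ is determined by the list of zones containing $x$, together with their terms. We may therefore let the oracle return this list. Fix the seed, and regard the algorithm as defined for all sequences of lists.

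Let $\mathcal X_t$ be the batch of round $t$. Define a strictly increasing counter by
$$k_0=0,\qquad k_t=\max\Big\{k_{t-1}+1,\ \max_{x\in\mathcal X_t}I(x)\Big\}.$$

For each $k<K$, consider an auxiliary run in which the oracle and the counter ignore all zones of index above $k$. Let $\mathcal Y_k$ be the batch that this run submits immediately after its counter equals $k$. Let $\mathcal Y_k$ be empty if this never happens. Then $\mathcal Y_k$ depends only on $\xi_1,\dots,\xi_k$. By Lemma 4, the quantity
$$G_k=\sum_{x\in\mathcal Y_k}(I(x)-k-1)_+$$
satisfies $\mathbb EG_k\le2Q\lambda^{-d/16}=2\lambda_0^{-d/16}\le1/20$.

Suppose $k_t=k<K$ in the true run. No query so far has met a zone of index above $k$, so the two runs agree through round $t$. Hence $\mathcal X_{t+1}=\mathcal Y_k$ and $k_{t+1}\le k_t+1+G_k$.

If a query in the first $N/2$ rounds lies in $Z$, then the counter first reaches or exceeds $K$ at some round $t\le N/2\le K/2$. Its earlier values are distinct, so
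$$K\le t+\sum_{k<K}G_k .$$
This forces $\sum_{k<K}G_k\ge K/2$, which has probability at most $1/10$ by Markov's inequality. Lemma 3 completes the proof. ∎

## D Lower Bound

**Proof of Theorem 2.** Write $D=D(\mu)$, $m=\lfloor D/4\rfloor$ and $d=m-1$. Since $D\ge100$, we have $d\ge24$, $m\ge D/5$ and $16/d\le70/D$.

*Embedding.* Put $\sigma_i=\min\{\sqrt{L_i},\sqrt\mu\}$, so that $\sum_i\sigma_i=D\sqrt\mu$. Go through the coordinates in order, and close a group as soon as its $\sigma$-sum reaches $\sqrt\mu$. Each group has sum in $[\sqrt\mu,2\sqrt\mu)$, and less than $\sqrt\mu$ is left over. There are thus more than $(D-1)/2$ groups, hence at least $2m$. Keep the groups $\mathcal G_1,\dots,\mathcal G_{2m}$.

Let $U\in\mathbb R^{2m\times m}$ have orthonormal columns spanning Kashin's subspace, and let $u_1,\dots,u_{2m}$ be its rows. Then $\|u_b\|\le1$ and $\sum_bu_bu_b^\top=I$. Define $A\in\mathbb R^{m\times n}$ by $Ae_i=\sigma_iu_b$ for $i\in\mathcal G_b$, and $Ae_i=0$ for all other $i$. Then
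$$\|Ae_i\|^2\le L_i,\qquad \|A\|^2\le\max_b\sum_{i\in\mathcal G_b}\sigma_i^2\le2\sqrt{\mu L_1},$$
and, for every $v\in\mathbb R^m$,
$$\|A^\top v\|_1\ge\sqrt\mu\,\|Uv\|_1\ge\kappa\sqrt{\mu m}\,\|v\| .$$
In particular, $A$ is surjective.

*Scaling.* With $\lambda=\lambda_0Q^{16/d}$, set
$$\gamma=\frac{9C_0\epsilon}{\kappa\sqrt{\mu m}},\qquad N_*=\frac{C_0\Delta}{12\lambda\gamma^2}\ge c\,\frac{\Delta\mu D}{\epsilon^2}\,Q^{-70/D}.$$
We show that $R_{\rm all}(Q)\ge N_*/2$. This is trivial if $N_*<2$. Otherwise take $F$ from Proposition 1 with $N=\lfloor N_*\rfloor$, and put
$$f(x)=\frac{\gamma^2}{C_0}F(Ax/\gamma).$$
This function is $C^\infty$, attains its minimum, and has initial gap at most $\Delta$. It satisfies $|\partial_i^2f|\le L_i$ and $\|\nabla^2f\|\le2\sqrt{\mu L_1}$. Moreover,
$$\|\nabla f(x)\|_1\ge9\epsilon\,\|\nabla F(Ax/\gamma)\| .$$

One query to $F$ simulates one query to $f$, and we treat the output as a last query. By Proposition 1(b), an algorithm with at most $N/2$ rounds meets a solution of (1) with probability at most $1/10$ over $F$ and its seed. The same bound then holds for some fixed realization of $F$. Hence
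$$R_{\rm all}(Q)\ge\frac{N+1}2\ge\frac{N_*}2 .\qquad ∎$$

## E Balanced Case

Six pairwise comparisons rank four points, so $R_{\rm cmp}(3)\le R_{\rm cmp}(2)\le6R_{\rm cmp}(4)$. In the upper bounds of Theorems 3 and 4 we may therefore assume $Q\ge4$, and then $\log(Q/3)\asymp\log Q$. Note also that $q\asymp\log Q$ for all $Q\ge2$.

**Proof of Theorem 3.** For the lower bound take $\sqrt\mu=S/q\ge\sqrt{L_1}$. Then
$$D(\mu)=q\ge100,\qquad \mu D(\mu)=S^2/q,\qquad Q^{-70/q}\ge e^{-70},$$
and Theorem 2 applies.

For the upper bound take $\sqrt\mu=6S/\log(Q/3)$. Then
$$\Phi(\mu)\le\sum_iz_i=\tfrac16\log(Q/3),\qquad \mu D(\mu)\le\sqrt\mu\,S=\frac{6S^2}{\log(Q/3)},$$
and Theorem 1 applies. Since $\mu\ge L_1$, rule (2) gives $p_i\propto\sqrt{L_i}$. ∎

## F Skewed Case

**Proof of Theorem 4.** Let $S_q=\sum_{i\ge q}\sqrt{L_i}$.

For the lower bound take $\sqrt\mu=S_q/q$. If $L_q\ge\mu$, the first $q$ coordinates contribute $q$ to $D(\mu)$. Otherwise the coordinates $i\ge q$ contribute $q$. In both cases $D(\mu)\ge q$, and Theorem 2 gives $R_{\rm all}(Q)\ge c\Delta S_q^2/(\epsilon^2q)$.

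For the upper bound take $\sqrt\mu=WS_q/q$, where $W\ge1$ is to be chosen. Since $S_q\ge q\sqrt{L_{2q}}$, the hypothesis gives $z_i\le(2q/i)^{a/2}/W$ for $i\le q$. Also $\sum_{i\ge q}z_i=q/W$. Therefore
$$\frac{\Phi(\mu)}q\le\frac1W+\int_0^1\log\Big(1+\frac{(2/t)^{a/2}}W\Big)\,dt .$$
By dominated convergence, the right side tends to $0$ as $W\to\infty$. As $\log(Q/3)\ge cq$, some $W$ depending only on $a$ ensures $6\Phi(\mu)\le\log(Q/3)$. Finally,
$$\mu D(\mu)\le\mu q+\sqrt\mu\,S_q=(W^2+W)\,\frac{S_q^2}q,$$
and Theorem 1 applies. ∎

**Proof of Theorem 5.** Put $b=\log Q$ and
$$\Psi=\sup\big\{\mu D(\mu)\,e^{-70b/D(\mu)}:\ D(\mu)\ge100\big\}.$$
This number is positive because $D(L_n)=n$. It is finite because $D(\mu)\ge100$ forces $\sqrt\mu\le S/100$. By Theorem 2,
$$R_{\rm all}(Q)\ge c\,(1+\Delta\Psi/\epsilon^2).$$

The function $\mu D(\mu)$ increases continuously from $0$ to $\infty$. Choose $\mu$ with $\mu D(\mu)=e\Psi$, and write $D=D(\mu)$. We have $D\le70b$. Otherwise $D\ge100$, and this $\mu$ would give a value larger than $\Psi$ in the supremum.

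Because the first 100 constants are equal, $D(L_i)\ge\max\{i,100\}$ for every $i$. The map $t\mapsto te^{-70b/t}$ is increasing, so $\Psi\ge iL_ie^{-70b/i}$. It follows that
$$z_i^2=\frac{L_i}\mu\le\frac Di\,e^{70b/i}.$$

Only indices $i\le D$ can have $z_i>1$. We use the inequalities $\log(1+z)\le\min\{1,z\}+(\log z)_+$ and $\sum_{i\le D}\log(D/i)\le D$ to obtain
$$\Phi(\mu)\le D+\frac12\sum_{i\le D}\Big(\log\frac Di+\frac{70b}i\Big)\le\frac32D+35b\big(1+\log(70b)\big)\le Cb\log b .$$
For a large enough absolute $C$, every $Q'\ge Q^{C\log\log Q}$ therefore satisfies $6\Phi(\mu)\le\log(Q'/3)$. Theorem 1 then gives
$$R_{\rm cmp}(Q')\le13+864\,e\,\frac{\Delta\Psi}{\epsilon^2}\le C\,R_{\rm all}(Q).\qquad ∎$$
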